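\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Protocol}{protocol}{List of protocols}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sd}{\mathbf{SD}}
\newcommand{\ska}{\mathbf{\Pi}_{\mathrm{SKA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Finite Blocklength Analysis of One-message Key Agreement
From Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who hold correlated samples can use one public message to agree
on a key that is hidden from an eavesdropper. For $n$ independent, not
necessarily identically distributed, discrete samples and a finite alphabet
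for the sender, Sharifian, Poostindouz and Safavi-Naini bounded from below
the key length achieved by a protocol based on universal hashing. Their
proof combines smooth min-entropy with a concentration theorem of Holenstein
and Renner. We give a short, self-contained proof for the same protocol and
the same sources. Its main step replaces the proof of the concentration
theorem by a symmetrization argument of a few lines. No smooth entropy or
asymptotic expansion is used. The resulting bound is explicit for every $n$,
has a smaller coefficient of $\sqrt n$, and has no $\log n$ term.
\end{abstract}

\section{Introduction}

Secret key agreement (SKA) turns correlation into a cryptographic key. In the
\emph{source model} \cite{Maurer,AC}, Alice observes $X^n$, Bob observes
$Y^n$, and the eavesdropper Eve observes $Z^n$. Everyone knows the joint
distribution. Alice and Bob can talk over an authenticated channel, but Eve
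reads whatever they send. A protocol is a \emph{one-message} SKA (OM-SKA) if
Alice speaks once and Bob never replies \cite{HR05}.

The finite blocklength question is how many key bits $n$ samples provide when
the parties may disagree with probability $\eps$, and the key may be at
statistical distance $\sigma$ from an ideal one. Sharifian, Poostindouz and
Safavi-Naini \cite{SPS} studied this question for an OM-SKA protocol $\ska$
built from two universal hash families. Their main theorem
\cite[Theorem 2]{SPS} says that for independent samples, with Alice's samples
in a finite alphabet $\mc X$, and for $0<\eps,\sigma<1$, the protocol
achieves the key length
\begin{multline}\label{eq:sps}
H(X^n|Z^n)-H(X^n|Y^n)-\sqrt n\,f_{\eps,\sigma}(|\mc X|)\\
-\log\frac{4n^3}{\eps\sigma^2}+\mc O\Big(\frac1{\sqrt n}\Big),
\end{multline}
where
\[
f_{\eps,\sigma}(q)=\sqrt2\log(q+3)
\Big(\sqrt{\log\tfrac1\eps}+\sqrt{\log\tfrac2\sigma}\Big).
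\]

The analytic difficulty lies in the $\sqrt n$ term. It calls for a Gaussian
tail bound on $-\log P(X^n|Y^n)$ whose constant depends only on $|\mc X|$,
although the summands $-\log P(X_j|Y_j)$ can be arbitrarily large. In
\cite{SPS} this bound is quoted from Holenstein and Renner \cite{HR11}, who
note that the simpler arguments known to them give weaker estimates
\cite[Section 1.3]{HR11}.

\vspace{1mm}
\noindent{\bf Our Work.}
We prove \eqref{eq:sps} from the definitions, using the inequalities of
Jensen and Cauchy--Schwarz and elementary calculus. The main observation is
the following. If $W=-\ln P(X_j|Y_j)$ and $W'$ is an independent copy of $W$,
then
\[
\E\cosh(W-W')=\E e^{W}\,\E e^{-W}\le|\mc X|.
\]
For $0<\theta\le1$, $\cosh(\theta a)$ is a concave function of $\cosh a$ on
the whole range. Jensen's inequality therefore bounds the moment generating
function of $W-W'$ by that of a fair coin with values $\pm\ln(2|\mc X|)$.
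This controls both tails, with no truncation and no Taylor remainder.

Reliability and secrecy then take one direct calculation each. The outcome
(Theorem~\ref{thm:main}) is somewhat stronger than \eqref{eq:sps}, under the
same assumptions. The factor $\log(|\mc X|+3)$ becomes the smaller number
$\sqrt{\ln2}\,\log(2|\mc X|)$, and the second line of \eqref{eq:sps} becomes
$-\log(4/\sigma^2)$, rounding included.

\vspace{1mm}
\noindent{\bf Related Works.}
The closest earlier argument is that of \cite{HR11}. We take from it the plan
of combining $\E[1/P(X|Y)]\le|\mc X|$ with Jensen's inequality and Chernoff's
method. Tomamichel, Colbeck and Renner \cite[Lemma 8]{TCR} already apply
Jensen's inequality to a hyperbolic cosine, which in their proof majorizes a
Taylor remainder. Zhao \cite{Zhao} obtains a concentration bound of the same
order, without side information, by Lagrangian duality. Symmetrization is a
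textbook device for bounded variables \cite[Chapter 2]{Wainwright}. Our
contribution is its use in Lemma~\ref{lem:mgf}, which we have not seen
elsewhere.

The ideas in the two hashing calculations are known. The reliability step is
the source coding form of the dependence testing bound of Polyanskiy, Poor
and Verd\'u \cite{PPV}. The secrecy step is the second moment argument behind
the leftover hash lemma \cite{ILL}, with the most likely strings set aside as
in \cite{RW}; see \cite[Lemma 4]{HTW} for a version with leakage.
Source-dependent second-order bounds for key agreement are given in
\cite{HTW,HSK}, and sharp one-shot bounds for the extraction step alone in
\cite{RT,RC}.

\vspace{1mm}
\noindent{\bf Organization.}
Section~\ref{sec:background} fixes the model.
Sections~\ref{sec:concentration} and~\ref{sec:ska} contain the whole proof,
and Section~\ref{sec:comparison} sets it beside the earlier ones.

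\section{Background}\label{sec:background}

\subsection{Notations and definitions}

All random variables (RVs) are discrete. We write $\log$ for the binary
logarithm, $\ln$ for the natural logarithm, and $\ind\{\cdot\}$ for an
indicator. Subscripts of probability mass functions are dropped when the
arguments identify them. Conditional entropy is $H(X|Y)=\E[-\log P(X|Y)]$.
The statistical distance $\sd(A;B)$ is half the $\ell_1$ distance between the
distributions of $A$ and $B$.

\subsection{Universal Hash Functions}

\begin{definition}[\cite{CW}]
Functions $h_s:\mc X^n\to\{0,1\}^m$, indexed by a seed $s$, form a
2-universal hash family (2-UHF) if a uniform seed $S$ satisfies
$\Pr[h_S(x)=h_S(x')]\le2^{-m}$ whenever $x\ne x'$.
\end{definition}

\subsection{SKA in Source Model}

An \emph{independent source} is a triple $(X^n,Y^n,Z^n)$ with distribution
$\prod_{j=1}^nP_{X_jY_jZ_j}$, where each $X_j$ lies in a finite alphabet
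$\mc X$. The factors may differ, and no Markov condition is imposed. We put
$q=|\mc X|$ and assume $q\ge2$, since for $q=1$ no bound in this paper
promises a key.

\begin{definition}
Let $K_A$ and $K_B$ be the outputs of Alice and Bob, with
$K_A\in\{0,1\}^\ell$, and let $\boldsymbol F$ be the public transcript. The
protocol gives an $(\eps,\sigma)$-secret key ($(\eps,\sigma)$-SK) of length
$\ell$ if
\begin{align}
&\Pr[K_A\ne K_B]\le\eps,\label{eq:rel}\\
&\sd\big((K_A,\boldsymbol F,Z^n);(U,\boldsymbol F,Z^n)\big)\le\sigma,
\label{eq:sec}
\end{align}
where $U$ is uniform on $\{0,1\}^\ell$ and independent of
$(\boldsymbol F,Z^n)$.
\end{definition}

This is the definition used in \cite{SPS}, with Alice's output as the key.

\section{Concentration by Symmetrization}\label{sec:concentration}

We begin with a single sample. Let $L=\ln(2q)$, so that $L>1$ and
$\cosh L\ge q$.

\begin{lemma}\label{lem:mgf}
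Let $X,Y$ be RVs with $X\in\mc X$, and let $W=-\ln P(X|Y)$. For
$0<\theta\le1$ and either sign,
\[
\E\,e^{\pm\theta(W-\E W)}\le e^{\theta^2L^2/2}.
\]
\end{lemma}

\begin{proof}
We have $W\ge0$ and $\E e^W=\sum_{x,y:\,P(x,y)>0}P(y)\le q$. Let $D=W-W'$,
where $W'$ is an independent copy of $W$. Since $D$ is symmetric,
\[
\E\cosh D=\E e^D=\E e^W\,\E e^{-W}\le q\le\cosh L.
\]
Define $\phi$ on $[1,\infty)$ by $\phi(\cosh a)=\cosh(\theta a)$. For $a>0$,
the slope $\phi'(\cosh a)=\theta\sinh(\theta a)/\sinh a$ is positive. Its
derivative in $a$ has the sign of $\theta\tanh a-\tanh(\theta a)$, which is
at most $0$ because $\tanh$ is concave on $[0,\infty)$. So $\phi$ is
increasing and concave. Jensen's inequality, applied first to the average
over $W'$ and then to $\phi$, gives
\begin{align*}
\E\,e^{\pm\theta(W-\E W)}&\le\E\,e^{\pm\theta D}=\E\,\phi(\cosh D)\\
&\le\phi(\cosh L)=\cosh(\theta L)\le e^{\theta^2L^2/2}.\qedhere
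\end{align*}
\end{proof}

Chernoff's method now handles $n$ samples. For $0<\delta<1$ let
\[
r_\delta=\log(2q)\sqrt{2n\ln(1/\delta)}.
\]

\begin{lemma}\label{lem:tail}
For an independent source, let $J=-\log P(X^n|Y^n)$. If
$r_\delta\le n\log q$, then for either sign,
\[
\E\min\big\{1,\,2^{\pm(J-H(X^n|Y^n))-r_\delta}\big\}\le\delta.
\]
The same holds with $Z^n$ in place of $Y^n$.
\end{lemma}

\begin{proof}
Put $d=r_\delta\ln2=L\sqrt{2n\ln(1/\delta)}$ and $\theta=d/(nL^2)$. The
hypothesis gives $d\le nL$, so $0<\theta\le1$. The RVs
$W_j=-\ln P(X_j|Y_j)$ are independent, and
$(J-H(X^n|Y^n))\ln2=\sum_j(W_j-\E W_j)$. By $\min\{1,u\}\le u^\theta$ and
Lemma~\ref{lem:mgf}, the expectation is at most
\[
e^{n\theta^2L^2/2-\theta d}=e^{-d^2/(2nL^2)}=\delta.\qedhere
\]
\end{proof}

\section{$\ska$: Analysis of the One-message Protocol}\label{sec:ska}

Protocol~\ref{prot} is the protocol of \cite{SPS}. Alice publishes a $t$-bit
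hash of her string. Bob uses it to pick that string out of a list of likely
candidates, and a second hash produces the key. The seeds can travel with
Alice's message, and the transcript is $\boldsymbol F=(S,S',V)$. From here
on, $x,x',y,z$ denote strings of length $n$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\ska$, from \cite{SPS}}\label{prot}
\SetKwInput{Pub}{Public}
\Pub{the source distribution, a threshold $\lambda$, 2-UHFs
$h_s:\mc X^n\to\{0,1\}^t$ and $\hat h_{s'}:\mc X^n\to\{0,1\}^\ell$, and
uniform seeds $S,S'$ independent of each other and of the source.}
\BlankLine
\nl Alice announces $V=h_S(X^n)$ and outputs $K_A=\hat h_{S'}(X^n)$.\;
\nl Bob, holding $Y^n=y$, computes
$\mc T(y)=\{x:-\log P(x|y)\le\lambda\}$.\;
\nl If exactly one $x\in\mc T(y)$ has $h_S(x)=V$, he outputs
$K_B=\hat h_{S'}(x)$. Otherwise he aborts, which counts as $K_B\ne K_A$.\;
\end{algorithm}

\begin{theorem}\label{thm:main}
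Consider an independent source with any $n\ge1$, and let $0<\eps,\sigma<1$.
Let $\ell$ be a positive integer with
\begin{equation}\label{eq:main}
\ell\le H(X^n|Z^n)-H(X^n|Y^n)-r_\eps-r_{\sigma/2}-\log\tfrac2{\sigma^2}.
\end{equation}
Then $\ska$, run with any 2-UHFs and with
\[
\lambda=t=\lceil H(X^n|Y^n)+r_\eps\rceil,
\]
gives an $(\eps,\sigma)$-SK of length $\ell$.
\end{theorem}

\begin{proof}
By \eqref{eq:main}, both $r_\eps$ and $r_{\sigma/2}$ are at most
$H(X^n|Z^n)\le n\log q$. Hence Lemma~\ref{lem:tail} applies with
$\delta=\eps$ and with $\delta=\sigma/2$.

\vspace{1mm}
\noindent{\em Reliability.}
Let $J=-\log P(X^n|Y^n)$. Bob recovers $X^n$ unless $J>t$ or another member
of $\mc T(Y^n)$ has the same hash value as $X^n$. Given $(X^n,Y^n)$, each
other member does so with probability at most $2^{-t}$. The mean list size is
\[
\E|\mc T(Y^n)|=\sum_y\sum_{x\in\mc T(y)}\frac{P(x,y)}{P(x|y)}
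=\E\big[2^J\ind\{J\le t\}\big].
\]
The union bound and Lemma~\ref{lem:tail} now give \eqref{eq:rel}:
\begin{align*}
\Pr[K_A\ne K_B]&\le\Pr[J>t]+\E\big[2^{J-t}\ind\{J\le t\}\big]\\
&=\E\min\{1,2^{J-t}\}\le\eps.
\end{align*}

\noindent{\em Key secrecy.}
Let $\gamma=H(X^n|Z^n)-r_{\sigma/2}$. By \eqref{eq:main} and the choice of
$t$, we have $2^{t+\ell-\gamma}\le\sigma^2$.

Condition on $Z^n=z$ and $S=s$. Write $P(x|z)=p_0(x)+p_1(x)$, where $p_0$
keeps the probabilities that are at most $2^{-\gamma}$ and $p_1$ keeps the
others. For $i\in\{0,1\}$, $v\in\{0,1\}^t$ and $k\in\{0,1\}^\ell$, put
\[
\Delta_i(v,k)=\sum_{x:\,h_s(x)=v}p_i(x)
\big(\ind\{\hat h_{S'}(x)=k\}-2^{-\ell}\big).
\]
The distance in \eqref{eq:sec} is the average over $(z,s)$ of
$\frac12\E_{S'}\|\Delta_0+\Delta_1\|_1$. The triangle inequality gives
$\frac12\|\Delta_1\|_1\le\sum_xp_1(x)$. Expanding the square and summing over
$(v,k)$ shows that $\E_{S'}\|\Delta_0\|_2^2$ equals
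\[
\sum_{\substack{x,x':\\h_s(x)=h_s(x')}}\!\!\!\!p_0(x)p_0(x')
\big(\Pr[\hat h_{S'}(x)=\hat h_{S'}(x')]-2^{-\ell}\big).
\]
By universality the terms with $x\ne x'$ are at most $0$, so this sum is at
most $\sum_xp_0(x)^2\le2^{-\gamma}$. There are $2^{t+\ell}$ pairs $(v,k)$, so
Cauchy--Schwarz gives
\[
\E_{S'}\|\Delta_0\|_1\le\sqrt{2^{t+\ell-\gamma}}\le\sigma.
\]
After averaging over $(z,s)$, the distance in \eqref{eq:sec} is at most
\[
\frac\sigma2+\Pr[-\log P(X^n|Z^n)<\gamma].
\]
Apply Lemma~\ref{lem:tail} with $Z^n$, the minus sign and $\delta=\sigma/2$.
The minimum in that lemma equals $1$ on the event above, so the event has
probability at most $\sigma/2$.
\end{proof}

It remains to compare constants with \eqref{eq:sps}.

\begin{corollary}[The key length bound of \cite{SPS}]\label{cor:sps}
For an independent source and $0<\eps,\sigma<1$, let
\[
\ell_0=H(X^n|Z^n)-H(X^n|Y^n)-\sqrt n\,f_{\eps,\sigma}(q)
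-\log\tfrac4{\sigma^2}.
\]
Whenever $\ell_0>0$, $\ska$ gives an $(\eps,\sigma)$-SK of length
$\lceil\ell_0\rceil$. In particular, it achieves \eqref{eq:sps}.
\end{corollary}

\begin{proof}
We have $\sqrt{\ln2}<5/6$, and the weighted AM--GM inequality gives
\[
(2q)^{5/6}\le\tfrac56\cdot\tfrac{6q}5+\tfrac16\big(\tfrac53\big)^5<q+3.
\]
Therefore
\begin{equation}\label{eq:const}
\sqrt{\ln2}\,\log(2q)<\log(q+3).
\end{equation}
Since $\ln(1/\delta)=\ln2\cdot\log(1/\delta)$, it follows that
$r_\eps+r_{\sigma/2}\le\sqrt n\,f_{\eps,\sigma}(q)$. So the right side of
\eqref{eq:main} is at least $\ell_0+1$, and Theorem~\ref{thm:main} applies.
Finally, $\ell_0$ exceeds the explicit part of \eqref{eq:sps} by
$\log(n^3/\eps)$. This is positive for all $n$ and tends to infinity, so it
absorbs the term $\mc O(1/\sqrt n)$.
\end{proof}

\begin{remark}
In \cite{SPS} the quantity \eqref{eq:sps} is called the maximum key length of
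the protocol. It is the largest length certified by the analysis there, and
no converse is proved. Theorem~\ref{thm:main} shows that longer keys are
possible.
\end{remark}

\begin{remark}[Message length]
In the setting of Theorem~\ref{thm:main}, Alice sends fewer than
$H(X^n|Y^n)+r_\eps+1$ bits besides the seeds. The corresponding bound for
independent sources in \cite{SPS} has a further $\frac12\log n+\mc O(1)$
bits.
\end{remark}

\section{Comparison with related proofs}\label{sec:comparison}

We count the results that a proof quotes as part of that proof.
Table~\ref{tab:comp} summarizes the differences from \cite{SPS}.

\vspace{1mm}
\noindent\textbf{SPS19~}
The proof in \cite{SPS} quotes Theorems 1 and 2 of \cite{HR11}. It also
quotes three facts from \cite{DORS}: an average-case leftover hash lemma, a
chain rule, and a comparison of two notions of smooth min-entropy. It adds a
smoothed hashing lemma, tunes three auxiliary error parameters as functions
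of $n$, and expands the result asymptotically. The tuning causes the
$\log n$ loss. Taking $\lambda=t$ merges Bob's two failure events into one
expectation, so that $\eps$ need not be divided between them. Summing over
$v$ inside the second moment does the work of the chain rule.

\vspace{1mm}
\noindent\textbf{HR11~}
One could shorten the hashing part of \cite{SPS} by quoting one-shot bounds
such as \cite[Lemma 4]{HTW}, but the passage to Shannon entropy would still
rest on \cite{HR11}. That paper bounds the moment generating function through
the remainder $u^\theta-\theta\ln u-1$, which is not concave near $u=1$. One
lemma shows that the remainder is monotone, so that $u$ can be shifted by
$3$. A second proves concavity for $u\ge4$ and $|\theta|\le1/2$. A third
bounds the remainder by a quadratic in $\theta$ on a smaller range. After
symmetrization there is no linear term to subtract, and $\phi$ is concave on
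its whole domain. One derivative computation and the standard inequality
$\cosh a\le e^{a^2/2}$ replace the three lemmas. No strength is lost: by
\eqref{eq:const}, Lemma~\ref{lem:tail} implies both tail bounds of
\cite[Theorem 2]{HR11} on their full range of deviations, up to $n\log q$.

\vspace{1mm}
\noindent\textbf{TCR09 and Z22~}
The estimate \cite[Lemma 8]{TCR} allows quantum side information, which ours
does not. It also uses a remainder, a shift into a region of concavity, and a
Taylor bound. Zhao \cite{Zhao} maximizes the expected remainder over the
probability simplex. For large alphabets, the worst-case constants stated in
these two works are too large to give \eqref{eq:sps}.

\begin{table}[t]
\centering
\footnotesize
\def\arraystretch{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l||c|c|}
\hline
 & \cite{SPS} with \cite{HR11,DORS} & This paper\\
\hline\hline
Moment bound & shifted remainder & symmetrization\\
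\hline
Smooth entropies & two notions & none\\
\hline
Error parameters tuned to $n$ & three & none\\
\hline
Alphabet factor & $\log(q+3)$ & $\sqrt{\ln2}\,\log(2q)$\\
\hline
Its value for $q=2$ & $\approx2.32$ & $\approx1.67$\\
\hline
Loss beyond the $\sqrt n$ term & $3\log n+\mc O(1)^{(*)}$
 & $\log(4/\sigma^2)$\\
\hline
\end{tabular}
\vspace{1mm}
\caption{Two analyses of $\ska$ for independent sources. (*) A remark in
\cite{SPS} lowers this to $\log n+\mc O(1)$.}
\label{tab:comp}
\end{table}

\section{Conclusion}

For independent sources, the finite blocklength guarantee of $\ska$ follows
from one symmetrization, one union bound and one second moment calculation.
Apart from independence, the concentration step uses only $W\ge0$ and
$\E e^W\le|\mc X|$. We do not claim that the resulting coefficient of
$\sqrt n$ is optimal. Symmetrization doubles the variance, and it would be
interesting to avoid this loss with an equally short argument.

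\begin{thebibliography}{99}

\bibitem{Maurer}
U.~M. Maurer, ``Secret key agreement by public discussion from common
information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3,
pp.~733--742, 1993.

\bibitem{AC}
R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and
cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39,
no.~4, pp.~1121--1132, 1993.

\bibitem{HR05}
T.~Holenstein and R.~Renner, ``One-way secret-key agreement and applications
to circuit polarization and immunization of public-key encryption,'' in
\emph{CRYPTO}, 2005, pp.~478--493.

\bibitem{SPS}
S.~Sharifian, A.~Poostindouz, and R.~Safavi-Naini, ``A capacity-achieving
one-message key agreement with finite blocklength analysis,''
arXiv:1905.04280.

\bibitem{HR11}
T.~Holenstein and R.~Renner, ``On the randomness of independent
experiments,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4,
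pp.~1865--1871, 2011. Numbering follows arXiv:cs/0608007.

\bibitem{TCR}
M.~Tomamichel, R.~Colbeck, and R.~Renner, ``A fully quantum asymptotic
equipartition property,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12,
pp.~5840--5847, 2009. arXiv:0811.1221.

\bibitem{Zhao}
Y.~Zhao, ``An optimal uniform concentration inequality for discrete entropies
on finite alphabets in the high-dimensional setting,'' \emph{Bernoulli},
vol.~28, 2022. arXiv:2007.04547.

\bibitem{Wainwright}
M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic
Viewpoint}. Cambridge University Press, 2019.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the
finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5,
pp.~2307--2359, 2010.

\bibitem{ILL}
R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from
one-way functions,'' in \emph{STOC}, 1989, pp.~12--24.

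\bibitem{RW}
R.~Renner and S.~Wolf, ``Simple and tight bounds for information
reconciliation and privacy amplification,'' in \emph{ASIACRYPT}, 2005,
pp.~199--216.

\bibitem{HTW}
M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Secret key agreement: General
capacity and second-order asymptotics,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, no.~7, pp.~3796--3810, 2016. arXiv:1411.0735.

\bibitem{HSK}
H.~Hentil\"a, Y.~Y. Shkel, and V.~Koivunen, ``Communication-constrained
secret key generation: Second-order bounds,'' \emph{IEEE Trans. Inf. Theory},
2024.

\bibitem{RT}
B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight
one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493, 2026.

\bibitem{RC}
B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal exponents of
universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{CW}
J.~L. Carter and M.~N. Wegman, ``Universal classes of hash functions,'' in
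\emph{STOC}, 1977, pp.~106--112.

\bibitem{DORS}
Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith, ``Fuzzy extractors: How to
generate strong keys from biometrics and other noisy data,'' \emph{SIAM J.
Comput.}, vol.~38, no.~1, pp.~97--139, 2008.

\end{thebibliography}

\end{document}
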